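# From Weights to Ranks: Sequential Off-Policy Evaluation When Only the Order of the Propensities Is Known

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy evaluation from $n$ independent trajectories with horizon $H$, $K$ actions and returns in $[0,1]$. The logging probabilities are not observed. We assume that they are an unknown nondecreasing function, the link, of a known score. We propose a Rank Weighting (RW) estimator that uses the scores only through their order. On every instance, its mean squared error is at most $\sqrt H\,\mathrm{polylog}(nHK)$ times the minimax risk, over all reward laws, of an oracle that knows the logging policy and the dynamics. No overlap, smoothness or Markov condition is needed. For $n\ge\sqrt H$, no estimator improves on the factor $\sqrt H$ in the worst case, apart from logarithms. When each time step has its own link, the factor becomes $H^{3/2}$, and this exponent is optimal for $n\ge H^{3/2}$.

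## 1 Introduction

We study how to estimate the value of a target policy from data logged under a different behavior policy. In many applications the behavior probabilities are unavailable, but their order is credible. For example, clinicians may treat more often when a risk index is higher, without anyone knowing the treatment probability at a given value of the index.

There are three standard approaches. Inverse probability weighting (IPW) needs the probabilities themselves (Horvitz & Thompson, 1952). The direct method needs an accurate model of the rewards. Doubly robust estimators combine the two, and their root-$n$ guarantees with nonparametric fits typically require both fits to converge (Kallus & Uehara, 2020).

For contextual bandits, Zhu (2026) proposed Nonparametric Weighting (NW), which regresses policy-weighted rewards on the behavior probabilities. That paper observes that the regression target is unchanged by a one-to-one distortion of the probabilities. It gives a mean squared error (MSE) bound of order $K^2n^{-2q/(2q+1)}$ for a $q$-smooth regression function, and leaves large action spaces and sequential decisions open.

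The observation raises a basic question: how much is lost if only the order of the probabilities is kept? Over a long horizon the loss could be severe, because a weight is a product of $H$ inverse probabilities and their errors compound.

In this paper, we determine the worst-case loss up to logarithmic factors, for bounded returns and a correctly specified order. With $m$ unknown monotone links and $H\ge2$, the MSE exceeds the oracle's minimax risk by a factor
$$\min\{n,\;m\sqrt H\}.$$
The upper bound holds for every logging policy of this form, every target policy and every environment, and $K$ enters it only through logarithms. For contextual bandits with one link, ranks are therefore as good as exact probabilities, up to logarithms.

## 2 Off-policy Evaluation

Let $\mathcal A$ be a set of $K\ge 2$ actions. At step $t$, the environment draws a context $x_t$ from a kernel that may depend on the whole past. We call these kernels the dynamics. The context may itself record the past. A policy $q$ then draws $a_t\sim q(\cdot|x_t)$. The trajectory $\tau=(x_1,a_1,\dots,x_H,a_H)$ receives a return $r\in[0,1]$, whose conditional law given $\tau$ is arbitrary.

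Write $q(\tau)=\prod_tq(a_t|x_t)$. Let $P,\mathbb E$ refer to the behavior policy $p$, and $P^\pi,\mathbb E^\pi$ to the known target policy $\pi$. We observe $n$ independent pairs $(\tau_i,r_i)$ under $p$ and wish to estimate $V^\pi=\mathbb E^\pi r$. Throughout, $c$ and $C$ denote positive absolute constants.

Our benchmark is
$$R_n^*=\inf_{\hat V}\ \sup_{\text{reward laws}}\mathbb E(\hat V-V^\pi)^2,$$
where $\hat V$ may use the true $p$ and the true dynamics. With $w=\pi(\tau)/p(\tau)$, define for $y>0$
$$\mathcal E(y)=\inf_{B\subseteq\{p(\tau)>0\}}\Big\{P^\pi(B^c)+\sqrt{\mathbb E[w^21_B]/y}\Big\}.$$
This function is nonincreasing. The definition and the inequality $\mathbb E[w^21_B]\ge P^\pi(B)^2$ give
$$\min\{1,y^{-1/2}\}\le\mathcal E(y)\le1,\qquad \mathcal E(y/\rho)\le\sqrt\rho\,\mathcal E(y)\quad(\rho\ge1).\tag{1}$$
The next result is the trajectory version of a characterization by Ma et al. (2022).

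**Proposition 2.1.** $c\,\mathcal E(n)^2\le R_n^*\le\mathcal E(n)^2$.

*Proof.* IPW restricted to $B$ gives the upper bound. For the lower bound, we construct $g(\tau)\in[0,1]$ with $\mathbb Eg^2\le1/n$ and $\mathbb E^\pi g\ge\mathcal E(n)/2$.

If $P(w>0)\le1/n$, take $g=1\{\pi(\tau)>0\}$. Otherwise take $g=\min\{1,w/\lambda\}$, with $g=1$ where $p(\tau)=0$, and choose $\lambda$ so that $\mathbb Eg^2=1/n$. For $B=\{p(\tau)>0,\ w\le\lambda\}$, we have $P^\pi(B^c)\le\mathbb E^\pi g$ and
$$\sqrt{\mathbb E[w^21_B]/n}\le\lambda/n\le\mathbb E[wg]\le\mathbb E^\pi g.$$

Bernoulli returns with means $1/2$ and $1/2+g/4$ have $\chi^2$-divergence at most $1/(4n)$ per trajectory. Their values differ by $\mathbb E^\pi g/4$, so Le Cam's two-point bound applies. ∎

## 3 Nonparametric Weighting from Ranks

### 3.1 Nonparametric Model Framework

**Assumption 1.** There are a known score $s(x,a)\in\{1,\dots,m\}\times\mathbb R$ and an unknown function $h$ with values in $[0,1]$, nondecreasing on each of the $m$ lines $\{j\}\times\mathbb R$, such that
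$$p(a|x)=h(s(x,a)).$$

The case $m=1$ covers probabilities reported through an unknown strictly increasing distortion. It also covers a logger that selects the $j$-th ranked item with an unknown probability decreasing in $j$. A binary treatment whose probability increases with a risk index has $m=2$. Giving each time step its own line yields $m=H$.

We break ties lexicographically by attaching an independent uniform variable to every score, and regard these variables as part of the context. For a set $J$ of scores and one trajectory, define
$$S_J=\sum_t1\{s(x_t,a_t)\in J\},\qquad O_J=\sum_{t,a}1\{s(x_t,a)\in J\}.$$
These count the *selected* and the *offered* scores in $J$. Put $\mu(J)=\mathbb ES_J$ and $\nu(J)=\mathbb EO_J$, so that $d\mu=h\,d\nu$. Bold letters denote totals over a fold of the data.

For $H=1$, NW with an unpenalized piecewise constant spline gives the weight $\mathbf O_I/\mathbf S_I$ to observations in a bin $I$. We start from these weights and make two changes. Bins where $h$ rises quickly are treated separately, and the bias of the product over time is removed.

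### 3.2 Nonparametric Estimation

Let $\ell=\lceil\log(8nmHK)\rceil$. The estimator is the median of $k$ runs on disjoint data. Each run uses $\ell+4$ folds of $n_0=\lfloor n/(k(\ell+4))\rfloor$ trajectories. Set
$$\eta=\frac1{4\sqrt{H\ell}},\qquad M=\Big\lceil \frac{C_1\ell}{\eta^2}\Big\rceil,\qquad N=\Big\lfloor\frac{n_0}{C_2\,m\sqrt H\,\ell^{5/2}}\Big\rfloor,$$
where $C_1$, and then $C_2$, are sufficiently large absolute constants.

**The grid fold.** Its offered scores cut each line into *cells*, which are open on the left and closed on the right, with unbounded cells at both ends. A *grid interval* is a union of consecutive cells.

On each line, form consecutive grid intervals, called *bins*, that each hold $M$ selected scores of this fold. The last bin absorbs the remainder. A line with fewer than $2M$ selected scores is a single bin.

**The pilot fold.** For every grid interval $J$, compute
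$$U(J)=\frac{(\sqrt{\mathbf S_J}+7\sqrt\ell)^2}{\mathbf O_J},\qquad L(J)=\frac{(\sqrt{\mathbf S_J}-7\sqrt\ell)_+^2}{\mathbf O_J},$$
with $U=\infty$ and $L=0$ if $\mathbf O_J=0$. Let $\tilde h(s)$ be the minimum of $1$ and all $U(J)$ with $J$ entirely to the right of $s$ on its line. This function is positive and nondecreasing.

A bin $I$ is *flat* if it has left and right neighbors $I^-,I^+$ and $U(I^+)\le e^\eta L(I^-)$. All other bins are *steep*.

### 3.3 Rank Weighting for Policy Evaluation

For a vector $\theta=(u_I,v_I)_{I\text{ flat}}$, let $h_\theta=u_I/v_I$ on each flat bin $I$, and $h_\theta=\tilde h$ on the steep bins. The implied inverse probability of a trajectory is
$$F_\theta(\tau)=\prod_{t=1}^H\frac{\sum_ah_\theta(s(x_t,a))}{h_\theta(s(x_t,a_t))}.$$
Let $\hat\theta_0,\dots,\hat\theta_\ell$ be the averages of $(S_I,O_I)_{I\text{ flat}}$ over $\ell+1$ further folds. We apply the split-sample Taylor construction of Koltchinskii & Li (2023):
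$$\hat F(\tau)=\sum_{j=0}^{\ell}\frac1{j!}F^{(j)}_{\hat\theta_0}(\tau)\big[\hat\theta_1-\hat\theta_0,\dots,\hat\theta_j-\hat\theta_0\big].\tag{2}$$
Derivatives are taken in $\theta$. We set $\hat F=0$ if $\hat\theta_0$ has a zero coordinate.

> **Algorithm 1: Policy evaluation by Rank Weighting**
>
> **Input:** The policy $\pi$, the data and the order of the scores on each line. If $N=0$, return $1/2$.
>
> **Step 1:** In each run, construct the bins, $\tilde h$ and $\hat F$.
>
> **Step 2:** Compute $N^{-1}\sum_{i=1}^N\hat F(\tau_i)\pi(\tau_i)r_i$ on $N$ trajectories from the run's last fold.
>
> **Step 3:** Return the median $\hat V^\pi_{\rm rw}$ of the $k$ results, clipped to $[0,1]$.

### 3.4 Error Analysis

**Theorem 3.1.** In the setting of Section 2, under Assumption 1, the following statements hold.

(a) With probability at least $1-e^{-k/8}$,
$$|\hat V^\pi_{\rm rw}-V^\pi|\le C\,\mathcal E\Big(\frac n{k\,m\sqrt H\,\ell^{7/2}}\Big).$$

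(b) For $k=8\ell$ and $\rho=m\sqrt H\,\ell^{9/2}$,
$$\mathbb E(\hat V^\pi_{\rm rw}-V^\pi)^2\le C\,\mathcal E(n/\rho)^2\le C'\min\{n,\rho\}\,R_n^*.$$

By Proposition 2.1, $n$ trajectories with known ranks are thus worth about $n/\rho$ trajectories with known probabilities. If $P^\pi\ll P$, the MSE is at most $C\rho\,\mathbb E[w^2]/n$, however irregular the rewards are. The theorem also applies when IPW has infinite variance or overlap fails.

The weights (2) do not depend on $\pi$. Taking $k=\lceil8\log(|\Pi|/\delta)\rceil$ makes (a) simultaneous over a finite policy class $\Pi$ with probability $1-\delta$, so the same weights can be used for policy selection.

### 3.5 An Illustrative Example

Consider about $\sqrt H$ patient groups whose treatment probabilities are spaced about $H^{-1/2}$ apart. Each probability can move by half this spacing without changing the order. Over $H$ decisions, such a move changes a typical trajectory's weight by a constant factor. The ranks therefore leave about $\sqrt H$ relevant quantities undetermined. The next section turns this example into a lower bound.

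## 4 Limits of Policy Evaluation from Ranks

**Theorem 4.1.** Let $n\ge1$ and $H,K\ge2$.

(a) Let $m\ge1$ and $D=m\sqrt H\log K$. There are a finite context space, a score with $m$ lines and a target policy with the following property. For every estimator, some dynamics, link and reward law satisfying Assumption 1 give
$$\mathbb E(\hat V-V^\pi)^2\ge c\min\Big\{n,\frac D{\log(2+D)}\Big\}R_n^*.$$

(b) Suppose that $m=H$ and the scores at step $t$ must lie on line $t$. For each $\varepsilon>0$, the same statement holds with right-hand side
$$c_\varepsilon\min\{n,H^{3/2-\varepsilon}\}R_n^*,$$
where $c_\varepsilon>0$ depends only on $\varepsilon$. This remains true if the dynamics are known.

Part (a) matches Theorem 3.1 up to logarithms, using trajectories that return to the same line many times. Part (b) needs a different argument because each link is used only once per trajectory. Together with Theorem 3.1, it identifies $3/2$ as the optimal horizon exponent for step-specific links.

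## 5 Related Work

Wang et al. (2017) studied minimax evaluation with known propensities. Ma et al. (2022) introduced the comparison with a known-policy oracle that we use. For multi-armed bandits with an unrestricted unknown behavior policy, they showed that the worst-case loss is of order $K$, up to a logarithm. Theorem 3.1 shows that knowing the order reduces this to $\mathrm{polylog}(nK)$.

Using the order of propensities goes back to subclassification (Rosenbaum & Rubin, 1983). Later developments include growing numbers of subclasses (Wang et al., 2016), isotonic matching (Xu & Otsu, 2022) and isotonic calibration of weights (van der Laan et al., 2024). These concern a single decision.

For sequential decisions, Raghu et al. (2018) documented the importance of calibrating the behavior policy. Hanna et al. (2019) and Zhou et al. (2025) analyzed importance sampling with estimated policies, including sieve estimates in the latter work. To our knowledge, the horizon dependence under ordinal information has not previously been determined.

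Several tools are borrowed. Formula (2) is due to Koltchinskii & Li (2023); see also Chang & Kuchibhotla (2026). Our contribution to that step is the choice of norms that controls a product of $H$ weights. Lemma A.2 is a truncated form of Hellinger subadditivity (Jayram, 2009; see also Foster et al., 2024). Theorem 4.1(a) uses Poisson moment matching, as in Wu & Yang (2019), Ma et al. (2022) and Zeng et al. (2024).

## 6 Conclusion

We have quantified the robustness suggested by nonparametric weighting. For bounded returns and one monotone link, replacing the behavior probabilities by their ranks costs a worst-case factor $\min\{n,\sqrt H\}$ in MSE, up to logarithms.

The study has limitations. The order must be correct and comparable across the contexts that share a line. The benchmark allows arbitrary rewards, so it can be exponential in $H$, and Markov structure may permit smaller errors. The constants and logarithmic powers are not optimized, and we make no empirical claim for the estimator. Approximately correct orders and practical versions of RW are natural next questions.

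## Appendix

### The Proof of Theorem 3.1

If $N=0$, part (a) follows from (1). Assume $N\ge1$ and consider one run. We first approximate $p$ by a binned policy $\bar p$, and then show that $\hat F$ is an adequate substitute for $1/\bar p(\tau)$.

Besides standard inequalities for independent variables, we use Freedman's (1975) inequality. A centered martingale $X$ with increments bounded by one and predictable variation $Q$ satisfies
$$\Pr\big(|X|\ge\sqrt{2vx}+2x/3,\ Q\le v\big)\le2e^{-x}.$$

The compensator of $S_J$ is
$$A_J=\sum_{t,a}p(a|x_t)1\{s(x_t,a)\in J\}.$$
It satisfies $A_J\le H$ and $\mathbb EA_J=\mu(J)$. Define
$$\theta^*=(\mu(I),\nu(I))_{I\text{ flat}},\qquad\bar h=h_{\theta^*},\qquad\bar p(a|x)\propto\bar h(s(x,a)).$$
Let $\bar P,\bar{\mathbb E}$ refer to the policy $\bar p$. Finally, put
$$\kappa_t=\sum_a\Big(\sqrt{p(a|x_t)}-\sqrt{\bar p(a|x_t)}\Big)^2,\qquad\Delta=\mathbb E\min\Big\{1,\sum_t\kappa_t\Big\},$$
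where the expectation is over a fresh trajectory.

**Lemma A.1.** With probability at least $0.98$ over the grid and pilot folds:

(a) $\tilde h\ge h$, and every flat bin has $\mu(I)\ge M/(8n_0)$ and $\sup_Ih\le e^\eta\inf_Ih$.

(b) $\Delta\le Cm\sqrt H\ell^{5/2}/n_0$.

*Proof.* **The grid fold.** Tie-breaking makes $\mu$ atomless. Cut each line into deterministic intervals of mass $M/(8n_0)$ and at most one lighter remainder. There are at most $e^\ell$ pieces. Apply Chernoff's bound to $S_J/H$. Except with probability $2e^{\ell-M/(64H)}$, each full piece holds between $M/16$ and $M/4$ selected scores, and each remainder holds at most $M/4$.

On this event, a bin with at least $M$ selected scores contains a full piece, and no bin contains $32$ full pieces. Hence
$$\mu(I)\le CM/n_0\ \text{ for all bins},\qquad\mu(I)\ge M/(8n_0)\ \text{ on lines with several bins}.\tag{3}$$

The endpoints of a cell come from at most two trajectories, and all other trajectories avoid its interior. There are at most $e^{2\ell}$ choices of line and endpoints. The probability that some cell has $P(O_J>0)>u$ is therefore at most $e^{2\ell}(1-u)^{n_0-2}$. Thus, with probability at least $0.99$, both (3) and the following bound hold:
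$$P(O_J>0)\le C\ell/n_0\quad\text{for every cell }J.\tag{4}$$

**The pilot fold.** Condition on such a grid. It has at most $e^{2\ell}$ grid intervals. Define the set of level pairs
$$\mathcal L=\big\{(e^{-(i+1)\delta},e^{-i\delta}):\ \delta\in\{1,\tfrac12,\tfrac14,\dots\},\ \delta\ge\eta,\ 1\le i\le\ell/\delta+1\big\}.$$
Then $|\mathcal L|\le4\ell/\eta$. For $(\lambda,\lambda')\in\mathcal L$, write $b=(\sqrt{\lambda'}-\sqrt\lambda)^2$.

We claim that, with probability at least $0.99$,
$$|\sqrt{\mathbf S_J}-\sqrt{\mathbf A_J}|\le7\sqrt\ell,\qquad \mathbb E\min\{1,bO_J\}\le\frac{2b\mathbf O_J+C\ell}{n_0},\qquad \mathbf S_I\ge\frac M{16}.\tag{5}$$
Here $J$ ranges over all grid intervals, $b$ over all pairs in $\mathcal L$, and $I$ over all bins on lines with several bins.

The last two bounds follow from Chernoff's lower tail and a union bound. For the first, use Freedman's inequality with $x=5\ell$ and every $v\in\{1,\dots,n_0H\}$. It gives $|\mathbf S_J-\mathbf A_J|\le\sqrt{2\mathbf A_Jx}+2x$, which implies $|\sqrt{\mathbf S_J}-\sqrt{\mathbf A_J}|\le3\sqrt x$.

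When $\mathbf O_J>0$, the ratio $\mathbf A_J/\mathbf O_J$ is an average of values of $h$ on $J$. Hence (5) gives $U(J)\ge\inf_Jh$ and $L(J)\le\sup_Jh$. Monotonicity and (3) now prove (a).

**Counting steep bins.** We have $\mu\{h<e^{-\ell}\}\le HKe^{-\ell}<M/(8n_0)$. On a line with several bins, the set $\{h<e^{-\ell}\}$ therefore lies in the first bin. So $\log h$ rises by at most $\ell$ over the remaining bins.

For large $C_1$, the bound $\mathbf S_I\ge M/16$ gives $U(I)\le e^{\eta/4}L(I)$. Across a steep interior bin and its two neighbors, $\log h$ must then rise by more than $\eta/2$. These triples split into three families of disjoint triples. Each line thus has at most $3+6\ell/\eta$ steep bins. Moreover, the oscillations $\omega_I$ of $\log h$ on its flat bins satisfy $\sum_I\omega_I^2\le\eta\ell$.

**The error of $\tilde h$.** We claim that, pointwise,
$$(\sqrt{\tilde h}-\sqrt h)^2\le C\eta^2h+e^{-\ell}+C\sum_{(\lambda,\lambda')\in\mathcal L}b\,1\{h\le\lambda,\ \tilde h>\lambda'\}.\tag{6}$$
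This is immediate if $\tilde h<e^{-\ell}$ or if $g:=\log(\tilde h/h)\le4\eta$.

Otherwise, take the largest dyadic $\delta\le1$ with $2\delta\le g$, so that $\delta\ge\eta$. Take the least $i$ with $e^{-i\delta}<\tilde h$. The resulting pair belongs to $\mathcal L$ and satisfies $h\le\tilde he^{-2\delta}\le\lambda<\lambda'<\tilde h$. It has $b\ge e^{-2}\tilde h\delta^2/4$. The left side of (6) is at most $\tilde h\min\{1,g/2\}^2\le4\tilde h\delta^2$, which proves the claim.

Fix a line and a pair. The set $E=\{h\le\lambda,\tilde h>\lambda'\}$ is an interval. Remove the first and last cells that it meets. What remains is empty or is a grid interval $J\subseteq E$ lying to the right of a point of $E$. In the latter case, $U(J)>\lambda'$ and $\mathbf A_J\le\lambda\mathbf O_J$. By (5),
$$\sqrt{\lambda'\mathbf O_J}\le\sqrt{\lambda\mathbf O_J}+14\sqrt\ell,$$
so $b\mathbf O_J\le196\ell$. Equations (4) and (5) now give $\mathbb E\min\{1,bO_E\}\le C\ell/n_0$.

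**Summation.** On a flat bin, $(\sqrt{\bar h}-\sqrt h)^2\le\omega_I^2h$. Normalizing a vector at most doubles its distance from a given unit vector, so $\kappa_t\le4\sum_a(\sqrt{\bar h}-\sqrt h)^2(s(x_t,a))$. Use (6) on the steep bins. By (3) and the subadditivity of $\min\{1,\cdot\}$,
$$\Delta\le C\Big(\frac M{n_0}m\eta\ell+\eta^2\frac M{n_0}\frac{m\ell}\eta+HKe^{-\ell}+\frac{m\ell}\eta\frac\ell{n_0}\Big)\le\frac{C'm\ell^2}{\eta n_0}.$$
This proves (b). ∎

From now on, condition on the event of Lemma A.1. Define
$$Z_t=\prod_{j\le t}\sqrt{\frac{\bar p(a_j|x_j)}{p(a_j|x_j)}},\qquad\mathcal G=\Big\{\max_tZ_t\le2,\ Z_H\ge\tfrac12\Big\},\qquad\chi_t=1\{Z_{t-1}\le2\},$$
with $Z_t=\infty$ if a denominator vanishes.

**Lemma A.2.** We have $P(\mathcal G^c)\le9\Delta$ and $\mathrm{TV}(P^{\otimes N},\bar P^{\otimes N})\le\sqrt{14N\Delta}$. For every flat bin,
$$\bar{\mathbb E}\sum_t\chi_t1\{s(x_t,a_t)\in I\}\le8\mu(I).\tag{7}$$

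*Proof.* Condition on the history through $x_t$, under $P$. The mean of $Z_t$ is $Z_{t-1}(1-\kappa_t/2)$, and the mean of $Z_t^2$ is at most $Z_{t-1}^2$.

Let $\sigma$ be the first $t\in\{0,\dots,H-1\}$ with $Z_t>2$ or $\sum_{j\le t+1}\kappa_j>1$, and let $\sigma=H$ if there is none. The event $\{t\le\sigma\}$ is determined before $a_t$ is drawn. Therefore
$$1-\mathbb EZ_\sigma=\tfrac12\mathbb E\sum_{t\le\sigma}Z_{t-1}\kappa_t\le\Delta,\qquad\mathbb E(Z_\sigma-1)^2\le2\Delta.$$
If $\sum_t\kappa_t\le1$ and $|Z_\sigma-1|\le1/2$, then $\mathcal G$ holds. This gives $P(\mathcal G^c)\le9\Delta$.

On $\{\sigma<H\}$, either $Z_\sigma>2$, so that $Z_\sigma\le2(Z_\sigma-1)^2$, or else $Z_\sigma\le2$ and $\sum_t\kappa_t>1$. Hence $\mathbb E[Z_\sigma;\sigma<H]\le6\Delta$. The Hellinger affinity $\mathbb EZ_H$ is thus at least $1-7\Delta$. Affinities multiply over independent samples, which gives the total variation bound.

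Finally, $\bar h\ge e^{-\eta}h$ everywhere and $\bar h\le e^\eta h$ on flat bins. So $\bar p\le e^{2\eta}p$ on flat bins. The $t$-th event in (7) then forces $Z_t^2\le4e^{2\eta}\le8$, and a change of measure proves (7). ∎

Write $\mu_I,\nu_I,\bar h_I$ for the values on a flat bin. For a complex direction $d=(d^u_I,d^v_I)_I$, define
$$\alpha_I(d)=\frac{d_I^u-\bar h_Id_I^v}{\mu_I},\qquad\beta_I(d)=\frac{d_I^v}{\nu_I}.$$
We use two norms:
$$\|d\|=\max_I\max\{|\alpha_I|/\eta,\ 2|\beta_I|\},\qquad|d|_*^2=\sum_I\mu_I\big(|\alpha_I|^2+\eta^2|\beta_I|^2\big).$$
For functions of $\tau$, the norms $\|\cdot\|_q$ and the inner product refer to $\bar P$. Markov's inequality shows that $\|X\|_{2\ell}\le a$ implies
$$\bar P(|X|>e^2a)\le e^{-4\ell},\qquad\|X1\{|X|>e^2a\}\|_2\le ae^{-\ell}.\tag{8}$$
Put $G_\theta(\tau)=\bar p(\tau)F_\theta(\tau)$, so that $G_{\theta^*}=1$.

**Lemma A.3.** On the complex ball $\|\theta-\theta^*\|\le1$, the function $G_\theta(\tau)$ is holomorphic in $\theta$. It satisfies $\|G_\theta\|_{2\ell}\le2$ and $\|1_{\mathcal G}G'_\theta[d]\|_2\le C|d|_*$ for every $d$.

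*Proof.* Let $\alpha_I^0,\beta_I^0$ be the coordinates of $\theta-\theta^*$. On a flat bin,
$$h_\theta=\bar h_I(1+\delta_I),\qquad\delta_I=\frac{\alpha_I^0}{1+\beta_I^0},\qquad|\delta_I|\le2\eta<\tfrac12.$$
Set $\delta=0$ on steep bins. Let $\delta_t$ be its value at the score selected at step $t$, and let $\bar\delta_t$ be its mean under $\bar p(\cdot|x_t)$. Then
$$G_\theta=\prod_t\frac{1+\bar\delta_t}{1+\delta_t},\qquad\log|G_\theta|\le\sum_t\operatorname{Re}(\bar\delta_t-\delta_t)+8H\eta^2.$$
The sum is a martingale under $\bar P$. Hoeffding's lemma gives $\|G_\theta\|_q\le\exp((2q+8)H\eta^2)$, which is at most $2$ for $q=2\ell$.

Let $\gamma$ be the derivative of $\delta$ in direction $d$, and define $\gamma_t,\bar\gamma_t$ in the same way. Then $|\gamma_I|\le2|\alpha_I(d)|+4\eta|\beta_I(d)|$, and $G'_\theta[d]=G_\theta W$ with
$$W=\sum_t\Big(\frac{\bar\gamma_t}{1+\bar\delta_t}-\frac{\gamma_t}{1+\delta_t}\Big).$$
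By (7) and Jensen's inequality, $\bar{\mathbb E}\sum_t\chi_t(|\gamma_t|^2+|\bar\gamma_t|^2)\le C|d|_*^2$. On $\mathcal G$,
$$|W|\le\Big|\sum_t\chi_t(\bar\gamma_t-\gamma_t)\Big|+4\eta\sum_t\chi_t(|\gamma_t|+|\bar\gamma_t|).$$
Use martingale orthogonality for the first term, and Cauchy–Schwarz with $H\eta^2\le1$ for the second. This gives $\|1_{\mathcal G}W\|_2\le C|d|_*$.

Since $\mu_I\ge1/n_0$, we also have $\|W\|_\infty\le CH\sqrt{n_0}\,|d|_*$. By (8),
$$\|1_{\mathcal G}G_\theta W\|_2\le2e^2\|1_{\mathcal G}W\|_2+2e^{-\ell}\|W\|_\infty\le C|d|_*.\qquad∎$$

**Lemma A.4.** For large $C_1$, each fold average satisfies $\mathbb E\|\hat\theta-\theta^*\|^2\le400^{-2}$. Every real linear functional with $|\Lambda(d)|\le|d|_*$ satisfies $\operatorname{Var}\Lambda(\hat\theta)\le4/n_0$.

*Proof.* For a flat bin and one trajectory,
$$\bar h_IO_I\le2A_I,\qquad|A_I-\bar h_IO_I|\le2\eta A_I,\qquad\mathbb EA_I^2\le H\mu_I.\tag{9}$$
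Put $\lambda=n_0\mu_I\ge M/8$. The coordinates of $\hat\theta-\theta^*$ satisfy
$$\lambda\beta_I=\bar h_I\mathbf O_I-\lambda,\qquad\lambda\alpha_I=(\mathbf S_I-\mathbf A_I)+(\mathbf A_I-\bar h_I\mathbf O_I).$$

In this proof, $C$ does not depend on $C_1$. Bernstein's inequality at level $x=10\ell$ bounds both $|\beta_I|$ and $|\mathbf A_I-\bar h_I\mathbf O_I|/(\eta\lambda)$ by
$$C\big(\sqrt{Hx/\lambda}+Hx/\lambda\big)\le C'/\sqrt{C_1}.$$
On that event $\mathbf A_I\le2\lambda$, and Freedman's inequality gives $|\mathbf S_I-\mathbf A_I|/\lambda\le C\eta/\sqrt{C_1}$.

A union bound yields $\|\hat\theta-\theta^*\|\le C/\sqrt{C_1}$, except with probability $6e^{-9\ell}$. By (9) and $\mu_I\ge M/(8n_0)$, this norm never exceeds $e^\ell$. Since $\ell\ge3$, the first claim follows.

For the second claim, write $\Lambda(d)=\sum_I\mu_I(y_I\alpha_I(d)+\eta z_I\beta_I(d))$ with $\sum_I\mu_I(y_I^2+z_I^2)\le1$. Its value on the counts of one trajectory is
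$$\sum_Iy_I(S_I-A_I)+\sum_I\big[y_I(A_I-\bar h_IO_I)+\eta z_I\bar h_IO_I\big].$$
The first sum is a martingale with second moment at most $\sum_I\mu_Iy_I^2\le1$. The second is bounded in absolute value by $2\eta\sum_I(|y_I|+|z_I|)A_I$. Since $\sum_IA_I\le H$, its second moment is at most $8\eta^2H\le1$. Averaging $n_0$ independent trajectories proves the claim. ∎

**Lemma A.5.** Condition also on $\hat\theta_0$, and suppose that $\|\hat\theta_0-\theta^*\|\le1/40$. Put $\xi(\tau)=\bar p(\tau)\hat F(\tau)$. With expectations over $\hat\theta_1,\dots,\hat\theta_\ell$,
$$\mathbb E\|\xi\|_{2\ell}\le3,\qquad\|\mathbb E\xi-1\|_2\le e^{-\ell},\qquad\operatorname{Var}\langle\phi,\xi\rangle\le C\|\phi\|_2^2/n_0.$$
The last bound holds for every fixed real $\phi$ that vanishes outside $\mathcal G$.

*Proof.* Apply Cauchy's formula to $G_{\hat\theta_0+\sum_iz_id_i}$ on the polydisc $|z_i|\le1/(2j\|d_i\|)$, $i\le j$. Lemma A.3, Minkowski's inequality and $j^j\le e^jj!$ give
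$$\frac1{j!}\big\|G^{(j)}_{\hat\theta_0}[d_1,\dots,d_j]\big\|_{2\ell}\le2\prod_{i\le j}(2e\|d_i\|).\tag{10}$$
The same argument, applied to $1_{\mathcal G}G'[d_j]$ in $j-1$ variables, gives
$$\frac1{j!}\big\|1_{\mathcal G}G^{(j)}_{\hat\theta_0}[d_1,\dots,d_j]\big\|_2\le\frac Cj|d_j|_*\prod_{i<j}(2e\|d_i\|).\tag{11}$$

The directions $d_i=\hat\theta_i-\hat\theta_0$ are independent. Lemma A.4 gives $\mathbb E(2e\|d_i\|)^2\le1/36$. Summing (10) proves the first claim.

Each $d_i$ has mean $\theta^*-\hat\theta_0$. Hence $\mathbb E\xi$ is the order-$\ell$ Taylor polynomial at $\hat\theta_0$ for $G_{\theta^*}=1$. By (10), the remainder has norm at most $2\sum_{j>\ell}6^{-j}\le e^{-\ell}$.

Finally, the $j$-th term of $\langle\phi,\xi\rangle$ is symmetric and linear in each $d_i$. The Efron–Stein inequality, (11) and Lemma A.4 bound its variance by $C\|\phi\|_2^2\,36^{-(j-1)}/n_0$. Summing the standard deviations proves the third claim. ∎

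**Completion of the proof.** Choose $C_2$ so that $\sqrt{14N\Delta}\le0.01$. By Lemma A.2, we may treat the $N$ evaluation trajectories as draws from $\bar P$, at a cost of $0.01$ in probability. We also have $P(\mathcal G^c)\le1/N$.

Choose $B\subseteq\{p(\tau)>0\}$ such that
$$\epsilon:=P^\pi(B^c)+\sigma_B/\sqrt N\le2\mathcal E(N),\qquad\sigma_B^2:=\mathbb E[w^21_B].$$
Put $B'=B\cap\mathcal G$ and $\bar w=\pi(\tau)/\bar p(\tau)$. Cauchy–Schwarz and the bound $Z_H\ge1/2$ on $\mathcal G$ give, respectively,
$$P^\pi(B'^c)\le P^\pi(B^c)+\sigma_B\sqrt{P(\mathcal G^c)}\le\epsilon,\qquad\|\bar w1_{B'}\|_2\le2\sigma_B.$$
Thus $\phi=\bar w\,\mathbb E[r|\tau]\,1_{B'}$ satisfies $\|\phi\|_2\le2\sigma_B$ and $|\langle\phi,1\rangle-V^\pi|\le\epsilon$.

By Lemmas A.4 and A.5, with probability at least $0.97$,
$$\|\xi\|_{2\ell}\le300,\qquad|\langle\phi,\xi-1\rangle|\le C\sigma_B/\sqrt{n_0}\le C\epsilon.$$
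Fix such a $\xi$ and let $\xi'=\xi1\{|\xi|\le300e^2\}$. By (8), $|\langle\phi,\xi'-\xi\rangle|\le C\epsilon$. Also, $\xi'=\xi$ on the whole evaluation sample with probability at least $0.99$. The run then returns
$$N^{-1}\sum_i\bar w(\tau_i)r_i\xi'(\tau_i).$$

The part of this average outside $B'$ has expected absolute value at most $CP^\pi(B'^c)\le C\epsilon$. The part inside $B'$ has mean $\langle\phi,\xi'\rangle$ and standard deviation at most $C\sigma_B/\sqrt N\le C\epsilon$. Apply Markov's and Chebyshev's inequalities, each with failure probability $0.01$. Adding all failure probabilities, a run has error at most $C\mathcal E(N)$ with probability greater than $3/4$.

Hoeffding's inequality for the median, together with (1), proves part (a). For $k=8\ell$, the failure event contributes at most $e^{-\ell}\le1/n\le\mathcal E(n/\rho)^2$ to the MSE. Part (b) now follows from (1) and Proposition 2.1. ∎

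### The Proof of Theorem 4.1

Every estimator has worst-case risk at least $R_n^*$. We may therefore assume that $D$ is large in part (a), and that $H$ is large in terms of $\varepsilon$ in part (b). Put $T=H-1$. Other notation is local to each part.

Both constructions begin with a gate. At step one, the target always takes action $1$. The logger takes it with a known probability $\gamma$, and otherwise enters an absorbing state with return zero. The two gate actions have scores $\gamma$ and $1-\gamma$. The absorbing state has one action with score and probability one. Unused actions always have score and probability zero. After action $1$, the environment draws a *group*, which stays visible for the remaining $T$ steps.

#### Part (a)

**Policies.** Let $J=\lceil\sqrt T\rceil$, $\epsilon=1/(8J)$ and $q_j=1/4+2(j-1)\epsilon$. A group $g$ consists of a line, an integer $0\le i\le\log_4(K/2)$ and an index $1\le j\le J$. The number of groups is $D'\asymp D$.

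In group $g$, there are $4^i$ actions with score $q_j4^{-i}$ and $4^i$ actions with score $(1-q_j)4^{-i}$, all on the group's line. The target probabilities equal these scores. The logger replaces $q_j$ by $q_j+\epsilon\omega_g$, where the $\omega_g$ are independent fair bits. We take $\gamma\in\{0.8\cdot4^{-u}:u=1,2,\dots\}$. The logger then preserves the order of all scores, so Assumption 1 holds. Moreover,
$$R_n^*\le\frac{\mathbb Ew^2}n\le\frac{(1+16\epsilon^2/3)^T}{n\gamma}\le\frac2{n\gamma}.\tag{12}$$

**Rewards.** Let $L$ be the likelihood ratio of the last $T$ actions for $\omega_g=1$ against $\omega_g=0$. Give each group a type $y_g\in\{0,1\}$. Returns are Bernoulli, with mean

- $L\,1\{L<1\}$ if $(y_g,\omega_g)=(0,0)$;
- $1\{L<1\}$ if $(y_g,\omega_g)=(1,1)$;
- zero otherwise.

After averaging over $\omega_g$, a single observation $(\tau,r)$ has the same law under both types. However, the target value $v_g$ in the group satisfies
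$$\mathbb E[v_g|y_g=1]-\mathbb E[v_g|y_g=0]=\tfrac12\mathbb E^\pi[(1-L)_+|g]\ge\tfrac12(1-e^{-1/512})=:c_0.$$
Indeed, the last expectation is a total variation distance. The Hellinger affinity per step is at most $\sqrt{1-\epsilon^2}$, and $T\epsilon^2\ge1/256$.

**Group frequencies.** Let $d=\lceil\log D'\rceil+3$. Put $x_0=1/4$ and, for $1\le k\le d$,
$$x_k=k^2,\qquad a_k=\frac{2(-1)^k}{4k^2-1}\binom{2d}{d+k}\Big/\binom{2d}d,\qquad a_0=1-\sum_{k\ge1}a_k.$$
Since $\sum_{k\ge1}2/(4k^2-1)=1$, we have $1\le\sum_{k\ge0}|a_k|\le3$.

For every polynomial $f$ of degree at most $d$,
$$\sum_{k=0}^da_kf(x_k)=f(0).$$
To see this, note that $(f(k^2)-f(1/4))/(4k^2-1)$ is a polynomial in $k$ of degree below $2d$. Its central difference of order $2d$ at zero vanishes, which is the stated identity.

Let $(\lambda,\zeta)$ equal $(x_k/(16d),\operatorname{sign}a_k)$ with probability proportional to $|a_k|/x_k$. With $\bar\lambda=\mathbb E\lambda$, we obtain
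$$\lambda\le\frac d{16},\qquad\bar\lambda\ge\frac1{192d},\qquad\mathbb E[\zeta\lambda]\ge\frac{\bar\lambda}3,\qquad\mathbb E[\zeta\lambda^j]=0\quad(2\le j\le d).\tag{13}$$
Draw $(\lambda_g,\zeta_g)$ independently across groups and independently of the $\omega_g$. The environment selects group $g$ with probability proportional to $\lambda_g$. Under the first prior, set $y_g=1\{\zeta_g=1\}$. Under the second, set $y_g=1\{\zeta_g=-1\}$.

**Separation.** The value is $V^\pi=\sum_g\lambda_gv_g/\sum_g\lambda_g$. Both sums have variance at most $D'\bar\lambda d/16=o((D'\bar\lambda)^2)$ as $D'\to\infty$. The denominator has mean $D'\bar\lambda$, and the two means of the numerator differ by at least $c_0D'\bar\lambda/3$. So under the two priors, $V^\pi$ concentrates around numbers at least $c_0/3$ apart.

**Indistinguishability.** Suppose first that we observe an independent $\mathrm{Poisson}(\lambda_g)$ number of trajectories from each group. Counts zero and one contribute nothing to the total variation between the two mixtures. Expanding $e^{-\lambda}$ and using (13), the total variation for one group is at most
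$$\sum_{k\ge2}\Big|\mathbb E\frac{\zeta e^{-\lambda}\lambda^k}{k!}\Big|\le\sum_{j>d}\frac{(d/8)^j}{j!}\le e^{-d}.$$
Over all groups it is at most $e^{-3}$.

Choose an allowed $\gamma$ with $\min\{n/5,D'\bar\lambda/8\}\le n\gamma\le D'\bar\lambda/2$. We can simulate the original sample by drawing the $n$ gate decisions and filling those that pass with the Poisson trajectories in random order. By Chebyshev's inequality, enough are available with probability $1-o(1)$.

Le Cam's argument now shows that every estimator has MSE at least $c$ on some instance. By (12), its ratio to $R_n^*$ is at least $cn\gamma/2\ge c'\min\{n,D'/d\}$. ∎

#### Part (b)

It suffices to prove the bound with exponent $3/2-2\varepsilon$ for each fixed $\varepsilon\in(0,1/2)$. Put
$$N=\lfloor T^{1-\varepsilon}\rfloor,\qquad J=\lfloor T^{1/2-\varepsilon}\rfloor,\qquad L=\log T,\qquad\varrho=T^{-\varepsilon/3}.$$
All limits are as $T\to\infty$, and $t$ indexes the $T$ steps after the gate.

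**Policies.** There are $J$ equally likely groups, so the dynamics are fixed and known. In group $j$, two actions, labeled $1$ and $0$, have scores $q_j=1/4+(j-1)/(4J)$ and $1-q_j$. The target probabilities equal these scores. Define
$$z_t=\frac{a_t-q_j}{\sqrt{Tq_j(1-q_j)}},\qquad\kappa_j(\theta)=\log\mathbb E^\pi[e^{\theta z_t}|j]\in[0,C\theta^2/T].$$
The logger multiplies the target probability by $\exp(\theta_{jt}z_t-\kappa_j(\theta_{jt}))$, where $|\theta_{jt}|\le L$. Probabilities move by $O(L/\sqrt T)=o(1/J)$, so every step has a monotone link.

Draw the $\theta_{jt}$ independently, with density proportional to
$$\exp\big(-\theta^2/2+N\kappa_j(\theta)\big)1\{|\theta|\le L\}.\tag{14}$$
On $[-L,L]$, this is uniformly $1+o(1)$ times the standard normal density. Chebyshev's inequality and a union bound give $\max_j|T^{-1}\sum_t\theta_{jt}^2-1|=o(1)$ with probability $1-o(1)$. Call such parameters *typical*. For them,
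$$R_n^*\le\frac{\mathbb Ew^2}n=\frac1{n\gamma J}\sum_j\exp\sum_t\big(\kappa_j(\theta_{jt})+\kappa_j(-\theta_{jt})\big)\le\frac C{n\gamma}.\tag{15}$$

**Rewards.** Fix an even integer $d>9/\varepsilon$. Write $\sin^d(y-1)=\sum_{|k|\le d}c_ke^{\mathrm iky}$, where $\sum_k|c_k|\le1$, and set
$$\psi(y)=e^{-d^2/2}\sum_kc_ke^{(1-\varrho)k^2/2}e^{\mathrm iky}.$$
This function is real and bounded by one. For a standard normal variable $X$,
$$\mathbb E\psi\big(y+\sqrt{1-\varrho}\,X\big)=e^{-d^2/2}\sin^d(y-1).\tag{16}$$

Under the null, returns are fair coins and $V^\pi=1/2$. Under the alternative, they are Bernoulli with mean $(1+\psi(u))/2$, where $u=\sum_t\theta_{jt}z_t$. Both hypotheses use the prior (14).

For typical parameters, $u$ converges to a standard normal under the target, uniformly over groups, by the Berry–Esseen theorem. The alternative therefore has
$$V^\pi=\tfrac12+\tfrac12e^{-d^2/2}\sin^d(1)+o(1).$$

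**The design.** Choose $n\gamma=\min\{n/5,NJ/2\}$. With probability $1-o(1)$, no group is visited more than $N$ times. We may thus give the estimator exactly $N$ trajectories from each group.

Fix a group, and let $Z$ be the $N\times T$ matrix of its variables $z_t$. Given $\theta$, the entries are independent and bounded by $2/\sqrt T$. They have means $O(L/T)$ and variances $(1+O(L/\sqrt T))/T$. We claim that, except with probability smaller than any power of $1/T$,
$$\|Z^\top\mathbf 1\|_\infty\le1,\qquad\|ZZ^\top-I\|_{\rm op}\le\varrho,\qquad\|ZZ^\top\mathbf 1-\mathbf 1\|_\infty\le\varrho.\tag{17}$$

Hoeffding's inequality bounds every column sum, with or without any one row, by $CL\sqrt{N/T}$. This proves the first bound.

For the second, let $Z_0=Z-\mathbb EZ$. For a unit vector $v$, the quantity $\|Z_0^\top v\|^2$ is a sum of $T$ independent subexponential variables of scale $O(1/T)$. Its mean is $1+O(L/\sqrt T)$. Bernstein's inequality on a $1/4$-net of size at most $9^N$ gives $\|Z_0Z_0^\top-I\|_{\rm op}\le CL\sqrt{N/T}$. Also $\|\mathbb EZ\|_{\rm op}\le CL\sqrt{N/T}$, and the second bound follows.

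For the third, write
$$(ZZ^\top\mathbf 1)_i-1=\big((ZZ^\top)_{ii}-1\big)+\sum_tZ_{it}\sum_{i'\ne i}Z_{i't}.$$
The first term is $O(L\sqrt{N/T})$ by the preceding paragraph. Conditional on the other rows, Hoeffding's inequality and the column bounds make the second term $O(L^2\sqrt{N/T})=o(\varrho)$. This proves (17).

**Indistinguishability.** The factor $e^{N\kappa_j}$ in (14) cancels the normalizer in the likelihood. Given the trajectories, $(\theta_{jt})_t$ is therefore exactly $\mathcal N(Z^\top\mathbf 1,I)$ conditioned on $[-L,L]^T$. Under (17), removing this conditioning changes its law by at most $2Te^{-(L-1)^2/2}$ in total variation.

Without the conditioning, the vector $Z\theta$ of the $N$ values of $u$ has the same law as
$$\mathbf 1+Y+\sqrt{1-\varrho}\,X.$$
Here $X\sim\mathcal N(0,I)$, and $Y$ is an independent Gaussian vector with mean $ZZ^\top\mathbf 1-\mathbf 1$ and covariance $ZZ^\top-(1-\varrho)I$. By (17), this covariance is positive semidefinite, $|\mathbb EY_i|\le\varrho$ and $\operatorname{Var}Y_i\le2\varrho$.

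Given $Y$, the returns under the alternative are independent. By (16), their means differ from $1/2$ by at most $|Y_i|^d$. Their joint law is thus within $\sum_i\mathbb E|Y_i|^d\le C_dN\varrho^{d/2}$ of fair coins in total variation.

The trajectories have the same law under both hypotheses. Summing over groups, the total variation between the two mixtures is at most
$$o(1)+C_dT^{3/2-\varepsilon d/6}=o(1).$$
Every estimator therefore has MSE at least $c_\varepsilon$ for some typical parameter under one of the hypotheses. By (15), its ratio to $R_n^*$ is at least $c_\varepsilon'\min\{n,NJ\}$. Since $NJ\asymp H^{3/2-2\varepsilon}$, the proof is complete. ∎
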